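# A short proof of the logarithmic bounds on posterior divergence time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two binary sequences of length $k$ are separated by a time $T$, during which their sites mutate independently at a constant rate. Mihaescu and Steel proved that, under an exponential prior, the posterior probability of $T>\frac c2\log k$ tends to zero for each $c>1$, uniformly over all data. We prove this in a few lines from Bayes' formula and Bernoulli's inequality. The argument also bounds the posterior mean by $\frac12\log k+O(1)$, and it leads to a short proof of their lower bound for saturated data, with the optimal constant.

*Keywords:* Posterior distribution, Divergence time, Two-state symmetric model

## 1. Introduction

Suppose that two binary sequences of length $k$ descend from a common ancestor. Each has evolved for time $T/2$, with every site flipping independently at rate 1. We observe the string $D_k\in\{0,1\}^k$ that has a 1 wherever the two sequences disagree, and we write $M=M(D_k)$ for the number of these mismatches. How large a value of $T$ can such data support? The question comes from phylogenetics, where $T$ is a branch length and is often given an exponential prior.

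Given $T=t$, the entries of $D_k$ are independent, and each equals 1 with probability $\frac12(1-e^{-2t})$. The likelihood, multiplied by $2^k$, is therefore

$$L(t)=(1-e^{-2t})^{M}(1+e^{-2t})^{k-M}.$$

Throughout, the prior $\Psi$ is exponential with a fixed parameter $\psi>0$, so that $\mathbb P[T>t]=e^{-\psi t}$. Bayes' formula reads

$$\mathbb P[T\in A\mid D_k]=\frac{\int_A L\,d\Psi}{\int_0^\infty L\,d\Psi}.\tag{1}$$

The main theorem of Mihaescu and Steel [1, Theorem 1] says that $\mathbb P[T>\frac c2\log k\mid D_k]\to0$ for every $c>1$, uniformly in $D_k$. Their proof first shows, by differentiating a ratio of integrals, that the posterior tail increases with $M$. It then treats the extreme case $M=k$ by a change of variables, an integration by parts, and separate estimates of the two resulting terms. We know of no other proof that covers all data. Mathews and Schmidler [2] obtain much smaller bounds on $T$, in more general models, but they restrict the number of mismatches.

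In this note we avoid both stages of the original proof. Whatever the data, $L(t)$ lies between $\frac12$ and $2$ once $t\ge\frac12\log(2k)$, so beyond that time the posterior inherits the exponential decay of the prior. Section 2 uses this to prove the theorem and its corollary on the posterior mean. Section 3 reuses the estimate to prove the lower bound of [1]. The statements are numbered as in [1], and each implies its counterpart there.

The ingredients are standard. Bounding a posterior probability by comparing the likelihood on two sets is a familiar device. It appears in [1, Section 3] for the lower bound, and in [2, Section 4.1] with a comparison interval at times of order $M/k$. That the likelihood flattens near equilibrium is noted in [2, Remark 1], and the bound on $L$ is a form of the classical pointwise mixing estimate for random walk on the hypercube (compare [3, Chapter 18]). The simplification comes from taking the flat region itself as the comparison set. No result from these sources is assumed below.

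## 2. Upper bounds for arbitrary data

Let $\tau:=\frac12\log(2k)$.

**Theorem 1.** *For every $k\ge1$, every $D_k\in\{0,1\}^k$ and every real $s$,*

$$\mathbb P[T>\tau+s\mid D_k]\le 4e^{-\psi s}.\tag{2}$$

*In particular, for each $c>1$,*

$$\max_{D_k}\ \mathbb P\Big[T>\frac c2\log k\ \Big|\ D_k\Big]\le 4\,(2k^{1-c})^{\psi/2}\to0\qquad\text{as }k\to\infty.$$

**Proof.** Put $\delta=e^{-2\tau}=1/(2k)$. If $t\ge\tau$, then each of the $k$ factors of $L(t)$ lies between $1-\delta$ and $1+\delta\le(1-\delta)^{-1}$. Bernoulli's inequality gives $(1-\delta)^k\ge1-k\delta=\frac12$, and so

$$\tfrac12\le L(t)\le2\qquad\text{for all }t\ge\tau.\tag{3}$$

Hence, by (1), for $s\ge0$,

$$\mathbb P[T>\tau+s\mid D_k]\le\frac{\int_{\tau+s}^\infty L\,d\Psi}{\int_\tau^\infty L\,d\Psi}\le\frac{2e^{-\psi(\tau+s)}}{\frac12e^{-\psi\tau}}=4e^{-\psi s}.$$

For $s<0$ the right side of (2) exceeds 1. The second assertion is the case $s=\frac c2\log k-\tau$. □

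**Corollary 2.** *For every $k\ge1$ and every $D_k$,*

$$\mathbb E[T\mid D_k]\le\frac12\log(2k)+\frac4\psi.$$

*Thus, given $c>1$, we have $\mathbb E[T\mid D_k]<\frac c2\log k$ for all $D_k$ once $k$ exceeds a threshold that depends only on $c$ and $\psi$.*

**Proof.** By (2),

$$\mathbb E[T\mid D_k]\le\tau+\int_0^\infty\mathbb P[T>\tau+s\mid D_k]\,ds\le\tau+\frac4\psi.\qquad\square$$

The same proof applies to the four-state Jukes–Cantor model, for which similar results were anticipated in [1]. With one expected substitution per site per unit time, the likelihood is proportional to $(1-e^{-4t/3})^M(1+3e^{-4t/3})^{k-M}$. Each factor is within $1/(2k)$ of 1 when $t\ge\frac34\log(6k)$. So (3) and (2) hold with $\tau$ replaced by $\frac34\log(6k)$.

## 3. Lower bounds for saturated data

We return to two states. Let $\mathbb P_\infty$ be the uniform distribution on $\{0,1\}^k$, which is the limiting law of $D_k$ as $T\to\infty$. The following result is proved in [1] for $\beta<\frac14$.

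**Theorem 3.** *For each $\beta<\frac12$ there are sets $E_k\subseteq\{0,1\}^k$ such that, as $k\to\infty$:*

- $\mathbb P_\infty[D_k\in E_k]\to1$, *and*
- $\mathbb P[T<\frac\beta2\log k\mid D_k]\to0$ *uniformly over $D_k\in E_k$.*

**Proof.** For $\beta\le0$ we can take $E_k=\{0,1\}^k$, so assume that $0<\beta<\frac12$. Set

$$S:=|k-2M|,\qquad E_k:=\{D_k: S\le k^{1-\beta}/8\}.$$

Under $\mathbb P_\infty$, the variable $k-2M$ has mean 0 and variance $k$. Chebyshev's inequality gives $\mathbb P_\infty[D_k\notin E_k]\le64k^{2\beta-1}\to0$.

For any data, (3) bounds the denominator of (1) from below:

$$\int_0^\infty L\,d\Psi\ge\tfrac12e^{-\psi\tau}=\tfrac12(2k)^{-\psi/2}.\tag{4}$$

For the numerator, write $x=e^{-2t}$ and pair as many factors $1-x$ with factors $1+x$ as possible. This gives

$$L(t)=(1-x^2)^{(k-S)/2}(1\pm x)^S,\tag{5}$$

where the sign is $+$ if $M\le k/2$ and $-$ otherwise. Suppose that $D_k\in E_k$ and $0\le t<\frac\beta2\log k$. Then $k^{-\beta}<x\le1$, so $S\le kx/8$, and in particular $(k-S)/2\ge k/4$. Applying $1+y\le e^y$ in (5), we get

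$$L(t)\le\exp(-kx^2/4+Sx)\le\exp(-kx^2/8)\le\exp(-k^{1-2\beta}/8).$$

By (1) and (4), every $D_k\in E_k$ therefore satisfies

$$\mathbb P\Big[T<\frac\beta2\log k\ \Big|\ D_k\Big]\le2(2k)^{\psi/2}\exp(-k^{1-2\beta}/8)\to0.\qquad\square$$

We finish by checking that neither the threshold $c=1$ in Theorem 1 nor the threshold $\beta=\frac12$ in Theorem 3 can be moved.

For Theorem 1, take $M=k$ and $0<c<1$. When $t\le\frac c2\log k$ we have $L(t)=(1-e^{-2t})^k\le\exp(-k^{1-c})$. Then (1) and (4) show that $\mathbb P[T>\frac c2\log k\mid D_k]\to1$.

For Theorem 3, let $\sigma=\frac14\log(4k)$, so that $x\le1/(2\sqrt k)$ when $t\ge\sigma$. Since $1-y\ge e^{-2y}$ for $0\le y\le\frac12$, identity (5) gives

$$\exp\Big(-\frac14-\frac S{\sqrt k}\Big)\le L(t)\le\exp\Big(\frac S{2\sqrt k}\Big)\qquad\text{for all }t\ge\sigma.$$

Using this in place of (3) in the proof of Theorem 1, we obtain

$$\mathbb P[T>\sigma+s\mid D_k]\le\exp\Big(\frac14+\frac{3S}{2\sqrt k}-\psi s\Big)\qquad\text{for }s\ge0.$$

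Under $\mathbb P_\infty$, the variable $S/\sqrt k$ has second moment 1, so it is bounded in probability. Hence, for $\beta>\frac12$, we have $\mathbb P[T>\frac\beta2\log k\mid D_k]\to0$ in $\mathbb P_\infty$-probability. Together with Theorem 3, this shows that for saturated data the posterior distribution of $T/\log k$ concentrates at $\frac14$.
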